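\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\clip}{clip}

\title{DBsample with Clipping: Sharp Discrepancy Guarantees\\ for Every Correction Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monte Carlo gradient estimators for discrete distributions suffer when a few samples represent their distribution poorly. DBsample, introduced by Mulet Arabi, Flowers, Mauch and Cardinaux, corrects the sampling probabilities after each draw, with a strength $\alpha$. It is known to have lower mean squared discrepancy than i.i.d.\ sampling when $\alpha$ is so small that no probability is ever clipped. In this paper we treat all $\alpha>0$. For one Bernoulli variable we determine, in closed form, exactly which triples $(n,p,\alpha)$ beat i.i.d.\ sampling. In every dimension this enlarges the known range of $\alpha$ by a factor of at least $3n/2$, and removes the restriction when all probabilities are at distance at least $0.43/n$ from $0$ and $1$. We also quantify the gain: in dimension $d$, the mean squared discrepancy equals the i.i.d.\ value divided by $1+2\alpha$, up to an error of at most $\frac{2\alpha}{1+2\alpha}\,d/n^2$, and the constant is optimal. Finally, for $m$ categories we show that DBsample beats i.i.d.\ sampling for every $\alpha$ once $n(1-\|p\|^2)>m(m+1)$, and that this threshold cannot be lowered to $(m-2)(m+1)$.
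\end{abstract}

\section{Introduction}
Training models with discrete latent variables and searching over neural architectures both require the gradient of an objective
\begin{equation}
\mathcal L(\theta)=\E_{x\sim p_\theta}[f(x)],
\end{equation}
where $p_\theta$ is a discrete distribution. Reinforce \cite{williams} and its leave-one-out version \cite{kool} estimate this gradient from $n$ samples. Since $f$ is expensive, $n$ is small, and the empirical frequencies can be far from the true probabilities.

Mulet Arabi et al.\ \cite{dbsurf} address this with DBsample, the sampler behind their estimator DBsurf. After each draw it shifts probability towards the outcomes that have appeared too rarely, by an amount proportional to a correction factor $\alpha$, and clips the result to $[0,1]$. Their main result \cite[Prop.~2.1]{dbsurf} concerns a Bernoulli vector with parameter $p\in(0,1)^d$ and $n\ge2$ samples. It states that the mean squared discrepancy is strictly smaller than for i.i.d.\ samples if
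\begin{equation}\label{eq:old}
0<\alpha\le\min_i\frac{\rho_i}{1-\rho_i},\qquad \rho_i=\min(p_i,1-p_i).
\end{equation}
Condition \eqref{eq:old} ensures that clipping never acts. It is restrictive: the value $\alpha=1$ used in the experiments of \cite{dbsurf} satisfies it only when every $p_i$ equals $1/2$. The result also leaves open the size of the gain and the categorical case.

Our contributions are the following.
\begin{itemize}
\item In Sec.~\ref{sec:bern} we replace \eqref{eq:old} by an explicit condition that is necessary and sufficient in each coordinate (Theorem~\ref{thm:range}).
\item In the same section we determine the size of the gain for all $n$, $p$ and $\alpha$, with an optimal error constant (Theorem~\ref{thm:size}), and we bound the bias caused by clipping. In particular, every $\alpha$ beats i.i.d.\ sampling when the average coordinate variance exceeds $1/n$.
\item In Sec.~\ref{sec:cat} we give a guarantee for categorical DBsample (Theorem~\ref{thm:cat}). Its threshold is asymptotically sharp in the number of categories, including the leading constant.
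\end{itemize}

\section{Method}
\subsection{Background}
Write $y_+=\max(y,0)$ and $\clip(y)=\min(1,y_+)$, applied coordinatewise to vectors. Given $p\in(0,1)^d$ and $\alpha>0$, DBsample \cite[Alg.~1]{dbsurf} generates $\mathbf z=\{z_1,\dots,z_n\}$ by
\begin{equation}\label{eq:alg}
q_1=p,\qquad z_k\sim\mathrm{Bernoulli}(q_k),\qquad
\hat p_k=\frac1k\sum_{j\le k}z_j,\qquad
q_{k+1}=\clip\big((1+\alpha)p-\alpha\hat p_k\big).
\end{equation}
The value $\alpha=0$ corresponds to i.i.d.\ sampling.

\begin{definition}[Discrepancy, \cite{dbsurf}]
The discrepancy of $\mathbf z$ is $D_p(\mathbf z)=\hat p_n-p$. We denote its mean square by $\cE_\alpha=\E\|D_p(\mathbf z)\|^2$.
\end{definition}

The value to beat is $\cE_0=\sigma^2/n$, where $\sigma^2=\sum_ip_i(1-p_i)$.

\subsection{The Importance of Clipping}\label{sec:toy}
Condition \eqref{eq:old} cannot simply be dropped. Take $d=1$, $p=0.1$, $n=2$ and $\alpha=1$. If $z_1=0$ then $q_2=0.2$. If $z_1=1$, the corrected probability $-0.8$ is clipped to $0$. Hence $\hat p_2$ is $0$ with probability $0.72$ and $1/2$ otherwise, and
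\[
\cE_1=0.72\cdot0.1^2+0.28\cdot0.4^2=0.052>0.045=\cE_0 .
\]
The upward correction is applied in full, while most of the downward one is lost. The resulting bias costs more than the negative correlation saves. The covariance argument of \cite{dbsurf} relies on unbiased marginals and a linear update, and clipping destroys both. We instead control how far the count can overshoot the point at which clipping begins.

\subsection{Discrepancy Based Sampling with Arbitrary Correction}\label{sec:bern}
For $n\ge2$ and $0<\rho\le1/2$ define
\begin{equation}\label{eq:star}
\rho^*_n=\frac{2}{3n+\sqrt{5n^2-4n}},\qquad
\alpha_n^*(\rho)=
\begin{cases}
\displaystyle\frac1\rho\left[1-\rho-\left(\frac{(1-n\rho)^2-n\rho(1-\rho)}{(1-\rho)(1-2n\rho)}\right)^{\frac1{n-1}}\right]&\rho\le\rho^*_n,\\[10pt]
\infty&\rho>\rho^*_n.
\end{cases}
\end{equation}

\begin{theorem}[Exact range]\label{thm:range}
Let $n\ge2$ and $\alpha>0$.
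\begin{itemize}
\item[(a)] For $d=1$ and $\rho=\min(p,1-p)$, we have $\cE_\alpha<\cE_0$ if and only if $\alpha<\alpha_n^*(\rho)$.
\item[(b)] For any $d$ and $p\in(0,1)^d$, we have $\cE_\alpha<\cE_0$ whenever $\alpha<\min_i\alpha_n^*(\rho_i)$.
\item[(c)] We have $\alpha^*_n(\rho)>\frac{3n}{2}\cdot\frac{\rho}{1-\rho}$. For fixed $n$, the ratio of the two sides tends to $1$ as $\rho\to0$.
\end{itemize}
\end{theorem}

So the upper bound in \eqref{eq:old} can always be multiplied by $3n/2$, and no larger factor works for all $p$. Moreover $n\rho_n^*<0.43$, so no restriction on $\alpha$ is needed when all $\rho_i\ge0.43/n$. The next result measures the gain and has no hypothesis on the parameters.

\begin{theorem}[Size of the gain]\label{thm:size}
For all $n\ge1$, $p\in(0,1)^d$ and $\alpha>0$,
\begin{equation}\label{eq:size}
\left|\cE_\alpha-\frac{\cE_0}{1+2\alpha}\right|\le\frac{2\alpha}{1+2\alpha}\cdot\frac{d}{n^2}.
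\end{equation}
In particular, if $n\sigma^2>d$, then $\cE_\alpha<\cE_0$ for every $\alpha>0$.
\end{theorem}

The last statement follows because \eqref{eq:size} bounds $\cE_\alpha$ by a weighted average of $\cE_0$ and $d/n^2$. It involves only the total variance, so individual coordinates may be arbitrarily close to $0$ or $1$.

Under \eqref{eq:old} each sample has mean $p$ \cite[Prop.~2.2]{dbsurf}. This fails in general, as Sec.~\ref{sec:toy} shows, but the bias accumulated over a whole run is always less than one sample.

\begin{proposition}[Bias]\label{prop:bias}
For all $n\ge1$, $p\in(0,1)^d$ and $\alpha>0$ we have, coordinatewise,
\[
-\frac{\alpha}{1+\alpha}\cdot\frac{p}{n}\le\E[\hat p_n]-p\le\frac{\alpha}{1+\alpha}\cdot\frac{1-p}{n}.
\]
\end{proposition}

These three results are proved in Appendix~\ref{app:theory}.

\subsection{General Discrete Distributions}\label{sec:cat}
Let $p$ be a probability vector with $m\ge2$ positive entries. Categorical DBsample \cite[Alg.~2]{dbsurf} follows \eqref{eq:alg} with one-hot samples $z_k\sim\mathrm{Categorical}(q_k)$, and divides the clipped vector by the sum of its entries. This covers every distribution with finite support. We define $\cE_\alpha$ and $\sigma^2$ as before, so that $\sigma^2=1-\|p\|^2$ and $\cE_0=\sigma^2/n$. The normalization couples the categories, and Sec.~\ref{sec:bern} no longer applies to them one at a time.

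\begin{theorem}[Categorical DBsample]\label{thm:cat}
For all $n\ge1$, $p$ and $\alpha>0$,
\[
\cE_\alpha\le\frac{\cE_0}{1+\alpha}+\frac{\alpha}{1+\alpha}\cdot\frac{m(m+1)}{n^2}.
\]
In particular, if $n\sigma^2>m(m+1)$, then $\cE_\alpha<\cE_0$ for every $\alpha>0$.
\end{theorem}

The threshold is linear in $d$ for Bernoulli vectors and quadratic in $m$ here. The reason is that $m-1$ rare categories can each be overdrawn by almost one sample, with the whole deficit falling on the remaining category. Both thresholds are nearly exact.

\begin{proposition}[Sharpness]\label{prop:sharp}
\leavevmode
\begin{itemize}
\item[(a)] For every $d$ and $c<1$, inequality \eqref{eq:size} fails for some $n,p,\alpha$ if its right side is multiplied by $c$.
\item[(b)] For every $d$ there is a Bernoulli instance with $n\sigma^2>d-1$ and $\cE_\alpha>\cE_0$.
\item[(c)] For every $m$ there is a categorical instance with $n\sigma^2>(m-2)(m+1)$ and $\cE_\alpha>\cE_0$.
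\end{itemize}
\end{proposition}

The proofs are in Appendix~\ref{app:cat}.

\subsection{Related Work}
The closest result is \cite[Prop.~2.1]{dbsurf}, and we know of no later extension of it. Rules like \eqref{eq:alg} have a long history in clinical trials as adaptive biased coin designs \cite{wei,smith,wss,huzhang}. The factor $1/(1+2\alpha)$ is familiar from the central limit theorems for those designs, in which the rule is fixed and $n\to\infty$. It also appears for history-driven targets in MCMC \cite{hdt}, which build on self-repellent random walks \cite{srrw}. Without clipping, \eqref{eq:alg} is the correlated Bernoulli process of \cite{drezner,heyde} with a negative memory parameter, and its moments obey linear recursions. Our starting identities are these recursions with a clipping term added. What is new in Theorem~\ref{thm:size} is the sharp control of that term for all parameters. Limit theorems cannot detect the failures described in Theorem~\ref{thm:range}, which occur only when $n\rho<0.43$.

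Another line of work corrects the raw counts with a fixed strength. The mass weighted urn design \cite{zhao} uses a truncated linear rule, and the pathwise bound in our Lemma~\ref{lem:basic}(i) is the same observation that bounds its imbalance. McNulty and Raban \cite{mcnulty} and Ding and Anantharam \cite{ding} use exponential weights. By drift arguments they obtain discrepancy of order $1/n$, with constants that depend on the target. Theorem~\ref{thm:size} with $\alpha=n$ gives this order for DBsample with a constant independent of $p$, namely $\cE_n\le 9d/(8n^2)$. We do not claim that DBsample is optimal among all samplers: systematic sampling \cite{madow}, for example, is unbiased and keeps each final count within one of its target.

\section{Examples}
We evaluate the bounds in the three settings of \cite{dbsurf}. All numbers come from the formulas above.

\subsection{Toy Problem}
For one Bernoulli variable with logit $\theta$, the Reinforce estimator $\frac1n\sum_kf(z_k)(z_k-p)$ has error
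\[
\big((1-p)f(1)+pf(0)\big)\,D_p(\mathbf z).
\]
Unless the prefactor vanishes, Theorem~\ref{thm:range} therefore decides exactly when DBsample lowers the mean squared error of this estimator. Table~\ref{tab} compares the exact range with \eqref{eq:old}.

\begin{table}[h]
\centering
\caption{Upper end of the range of $\alpha$ for which DBsample beats i.i.d.\ sampling (rounded).}\label{tab}
\begin{tabular}{@{}lccccc@{}}
\toprule
$\rho$ & Guaranteed by \eqref{eq:old} & $\alpha_2^*$ & $\alpha_4^*$ & $\alpha_6^*$ & $\alpha_8^*$\\
\midrule
0.01 & 0.010 & 0.031 & 0.065 & 0.103 & 0.145\\
0.05 & 0.053 & 0.184 & 0.515 & 1.32 & $\infty$\\
0.10 & 0.111 & 0.481 & 9 & $\infty$ & $\infty$\\
0.20 & 0.250 & 2.75 & $\infty$ & $\infty$ & $\infty$\\
0.25 & 0.333 & $\infty$ & $\infty$ & $\infty$ & $\infty$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Variational Auto-Encoders}
Consider a factorized Bernoulli encoder with $n=8$ and $\alpha=1$. Condition \eqref{eq:old} covers a single point $p$. Theorem~\ref{thm:range} covers the whole cube $[0.05,0.95]^d$. Theorem~\ref{thm:size} covers every $p$ whose average coordinate variance exceeds $1/8$, even if some latent units are saturated.

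\subsection{Neural Architecture Search}
For an edge with $m=5$ operations, Theorem~\ref{thm:cat} guarantees a gain for every $\alpha$ once $n\sigma^2>30$. This does not reach the value $n=5$ used in \cite{dbsurf}. By Proposition~\ref{prop:sharp}, no guarantee of this form can, since the threshold must exceed $18$.

\section{Conclusion}
Clipping can make DBsample worse than i.i.d.\ sampling. For a Bernoulli variable this happens only when one outcome is expected fewer than $0.43$ times and $\alpha$ exceeds an explicit threshold. For all parameters, the mean squared discrepancy is divided by $1+2\alpha$ up to an error below $1/n^2$ per coordinate. With $m$ categories, the value of $n\sigma^2$ above which every correction factor helps is $(1+o(1))m^2$. Two questions remain. One is to find a two-sided categorical analogue of \eqref{eq:size}, with $1+2\alpha$ in place of $1+\alpha$. The other is to transfer these guarantees to the leave-one-out estimator DBsurf, whose variance we have not analyzed.

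\appendix
\section{Theory}\label{app:theory}
Both $\cE_\alpha$ and $\cE_0$ are sums over coordinates, and \eqref{eq:alg} acts on each coordinate separately. We therefore take $d=1$ in this appendix. Put
\[
r=1-p,\qquad v=pr,\qquad h=1-2p,\qquad a=\frac{\alpha}{1+\alpha},\qquad b=\frac{2\alpha}{1+2\alpha}\ge a,
\]
\[
S_k=z_1+\dots+z_k,\qquad M_k=S_k-kp,\qquad \mu_k=\E M_k,\qquad V_k=\E M_k^2 .
\]
Thus $n^2\cE_\alpha=V_n$ and $n^2\cE_0=nv$. When studying the step from $k\ge1$ to $k+1$, we write $\E_k$ for the expectation given the first $k$ draws, and abbreviate
\[
M=M_k,\qquad q=\E_kz_{k+1},\qquad \beta=\alpha/k,\qquad L=1/\beta,\qquad B=r+pL .
\]
The rule \eqref{eq:alg} reads $q=\clip(p-\beta M)$.

\subsection{Proposition \ref{prop:bias}: Bias and Overshoot}
We assume only an upper bound on $q$, so that the following lemma also applies in the categorical case.

\begin{lemma}\label{lem:basic}
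Let $(z_k)$ be an adapted $\{0,1\}$-valued sequence with $\E z_1=p\in(0,1)$ and $q\le\clip(p-\beta M)$ at every step. Then for all $k\ge1$,
\[
\text{(i) } M_k\le r+\frac{p(k-1)}{\alpha},\qquad
\text{(ii) } \mu_k\le ar,\qquad
\text{(iii) } \E\Big(M_k-\frac{pk}{\alpha}\Big)_+\le ar .
\]
\end{lemma}

\begin{proof}
(i) We have $M_1\le r$. If $M\ge pL$, then $q=0$ and $M_{k+1}<M$. Otherwise $M_{k+1}\le M+r<r+pk/\alpha$. The claim follows by induction. In particular $M\in[-kp,B]$, an interval of length
\begin{equation}\label{eq:length}
B+kp=r+kp/a=(1+\alpha)(B-ar).
\end{equation}

(ii) We have $\mu_1=0$. Suppose $\mu_k\le ar$, and let $\lambda=p/(B-ar)$. The convex function $y\mapsto(p-\beta y)_+$ equals $(1+\alpha)p$ at $-kp$ and $0$ at $B$. It lies below its chord, so \eqref{eq:length} gives $q\le\lambda(B-M)$. If $\lambda\le1$, then
\[
\mu_{k+1}\le(1-\lambda)\mu_k+\lambda B-p\le ar+\lambda(B-ar)-p=ar .
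\]
If $\lambda>1$, then $B-p<ar$, and hence $L<1$. In this case we bound $\E_kM_{k+1}=M+q-p$ pointwise. For $M\ge pL$ it equals $M-p\le B-p<ar$. For $M<pL$ put $y=\min(-\beta M,r)$. Then $q-p\le y$ and $M\le-Ly$, so
\[
M+q-p\le(1-L)y\le(1-L)r\le ar,
\]
where the last step uses $L\ge1/\alpha>1-a$.

(iii) The convex function $y\mapsto(y-pL)_+$ equals $0$ at $-kp$ and $r$ at $B$. By the chord bound, (ii) and \eqref{eq:length},
\[
\E(M-pL)_+\le r\,\frac{\mu_k+kp}{B+kp}\le r\,\frac{ar+kp}{r+kp/a}=ar. \qedhere
\]
\end{proof}

If $(z_k)$ follows \eqref{eq:alg}, then $(1-z_k)$ follows \eqref{eq:alg} with parameter $r$. Applying the lemma to both sequences gives
\begin{equation}\label{eq:support}
-p-rL\le M\le r+pL,\qquad -ap\le\mu_k\le ar .
\end{equation}
The second statement is Proposition~\ref{prop:bias}.

\subsection{One Step of the Second Moment}
By the same symmetry we assume $p\le1/2$ for the rest of Appendix~\ref{app:theory}, so that $0\le h\le r$. Define the overshoot
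\[
\Delta=(M-pL)_+-(-M-rL)_+ .
\]
It vanishes when no clipping occurs, and $-p\le\Delta\le r$ by \eqref{eq:support}. With $\delta=q-p$ we have $\E_k(z_{k+1}-p)^2=v+\delta h$, and so
\begin{equation}\label{eq:step}
\delta=-\beta(M-\Delta),\qquad \E_kM_{k+1}^2=M^2+v+\delta\,(2M+h).
\end{equation}

\begin{lemma}\label{lem:step}
(i) If $L\le1$, then $V_{k+1}\le r^2$. If $L\le2$, then $V_{k+1}\le1$.

(ii) For every $L$, we have $V_{k+1}\le(1-\beta)V_k+v+\beta r^2$.
\end{lemma}

\begin{proof}
(i) Let $L\le2$. If $\Delta=0$, then $M=-L\delta$ and
\[
\E_kM_{k+1}^2=(1-L)^2\delta^2+q(1-q)\le\delta^2+q(1-q)=qr^2+(1-q)p^2\le r^2 .
\]
If $\Delta>0$, then $M_{k+1}=M-p\in[-p,\,r+p(L-1)]$. If $\Delta<0$, then $M_{k+1}=M+r\in[-p-r(L-1),\,r]$. Both intervals lie in $[-1,1]$, and they lie in $[-p,r]$ when $L\le1$.

(ii) Put $X=M-\Delta$. Since $2MX=M^2+X^2-\Delta^2$, equation \eqref{eq:step} becomes
\[
\E_kM_{k+1}^2=(1-\beta)M^2+v+\beta\,(\Delta^2-X^2-hX).
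\]
If $M\ge0$, then $X\ge0$ and the last bracket is at most $r^2$. If $M<0$, it is at most $p^2+h^2/4\le(p+h/2)^2=1/4\le r^2$.
\end{proof}

\subsection{Theorem \ref{thm:range}: The Exact Range}\label{app:range}
\begin{proof}
Let $G_k=kv-V_k$ be the gain over i.i.d.\ sampling, so that $G_1=0$. We must decide when $G_n>0$. By \eqref{eq:step}, and by expanding $(S_n-np)^2$, we have the two identities
\begin{align}
G_{k+1}-G_k&=-\E\big[\delta\,(2S_k+1-2(k+1)p)\big],\label{eq:inc}\\
G_n&=n(n-1)p^2-\E[S_n(S_n-1)]-(1-2np)\mu_n.\label{eq:fact}
\end{align}
We also use $\pi_k=\P(S_k=0)=r\,(r-\alpha p)_+^{k-1}$, with $\pi_1=r$.

\medskip\noindent\textbf{Step 1: $np<1/2$ and $(n-1)p\le a$.}
If $k<n$ and $S_k\ge1$, then $p-\beta M\le(1+\alpha)(p-a/k)\le0$, so $q=0$. Hence $S_n\in\{0,1\}$, and
\[
G_n=(1-2np)\pi_n-F(p),\qquad F(p)=(1-np)^2-np(1-p).
\]
The quadratic $F(p)=1-3np+n(n+1)p^2$ has smaller root $\rho_n^*$ and is negative at $1/(2n)$. If $p>\rho_n^*$, then $F(p)<0$ and $G_n>0$. If $p\le\rho_n^*$, then $F(p)\ge0$ and we can solve the inequality $G_n>0$ for $\alpha$. In both cases,
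\begin{equation}\label{eq:iff}
G_n>0\iff\alpha<\alpha_n^*(p).
\end{equation}

We also need a simpler sufficient condition. Convexity of $y\mapsto y_+^{n-1}$ gives $\pi_n\ge r^n-(n-1)r^{n-1}\alpha p$, and Taylor's theorem gives $r^n\ge1-np+\binom n2p^2r^{n-2}$. Therefore
\[
\mu_n=1-\pi_n-np\le(n-1)\,p\,r^{n-2}\,(\alpha r-np/2).
\]
Since $S_n(S_n-1)=0$, identity \eqref{eq:fact} shows that, under the hypotheses of this step,
\begin{equation}\label{eq:suff}
(1-2np)(\alpha r-np/2)<np\ \Longrightarrow\ G_n>0 .
\end{equation}

\medskip\noindent\textbf{Step 2: if $np<1/2$ and $a\le(n-1)p$, then $G_n>0$.}
Let $j$ be the least integer with $jp\ge a$. Then $1\le j\le n-1$ and $\alpha\le jp/(1-jp)$. If $j\ge2$, Step 1 applies with $j$ in place of $n$, and \eqref{eq:suff} gives $G_j>0$ because $(1-2jp)\alpha<jp$. So $G_j\ge0$ in all cases.

Now let $j\le k<n$, and consider the expression $\delta\,(2S_k+1-2(k+1)p)$ in \eqref{eq:inc}.
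\begin{itemize}
\item Since $kp\ge a$, we have $p-\beta(1-kp)\ge0$. So on $\{S_k\ge1\}$ we have $\delta\le-\beta(1-kp)<-\beta/2$, and the second factor is at least $2$.
\item On $\{S_k=0\}$ we have $0\le\delta\le\alpha p=\beta kp$, and the second factor lies in $(0,1)$.
\end{itemize}
As $\pi_k\le r^k\le1/(1+kp)$, it follows that
\[
G_{k+1}-G_k>\beta\,(1-\pi_k-kp\,\pi_k)\ge0 .
\]
Hence $G_n>0$.

Let $\alpha_0$ be the value of $\alpha$ at which $a=(n-1)p$. Both steps apply at $\alpha_0$, so $\alpha_0<\alpha_n^*(p)$. For $\alpha\le\alpha_0$ both sides of \eqref{eq:iff} are therefore true, and for $\alpha\ge\alpha_0$ Step 1 applies. This proves (a) when $np<1/2$.

\medskip\noindent\textbf{Step 3: $G_N>0$ for $N=\max(2,\lceil1/(2p)\rceil)$.}
Here $(N-1)p\le1/2\le Np$. If $k<N$ and $S_k\ge1$, then $M\ge1-kp\ge kp$, so $q\le p(1-\alpha)_+$. Every sampling probability is at most $(1+\alpha)p$, so $\E S_k\le(1+\alpha)kp$. Thus
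\[
\E[S_N(S_N-1)]=2\sum_{k<N}\E[S_kq_{k+1}]\le N(N-1)p^2(1-\alpha^2)_+<N(N-1)p^2 .
\]
By \eqref{eq:fact} it remains to show that $\mu_N\ge0$.
\begin{itemize}
\item If $\alpha\le1$, then $p-\beta M\le(1+\alpha)p\le1$, so $\delta\ge-\beta M$. As $\beta\le1$, induction gives $\mu_{k+1}\ge(1-\beta)\mu_k\ge0$.
\item If $\alpha>1$, then $\pi_{k+1}\le(1-2p)\pi_k$. For $kp\le1/2$ we have $(1-2p)(1-kp)\le1-(k+1)p$. Induction gives $\pi_N\le1-Np$, so $\E S_N\ge1-\pi_N\ge Np$.
\end{itemize}

\noindent\textbf{Step 4: if $k\ge N$ and $G_k>0$, then $G_{k+1}>0$.}
Suppose first that $(k+1)p<1$. On $\{S_k=0\}$ we have $\delta\ge0$, and the second factor in \eqref{eq:inc} is negative. On $\{S_k\ge1\}$ we have $M>0$, so $\delta\le0$, and the second factor is positive. Hence $G_{k+1}\ge G_k$.

Suppose next that $(k+1)p\ge1$, so that $kv\ge r^2$. If $L\le1$, Lemma~\ref{lem:step}(i) gives $V_{k+1}\le r^2<(k+1)v$. If $L>1$, Lemma~\ref{lem:step}(ii) gives $G_{k+1}\ge(1-\beta)G_k+\beta(kv-r^2)>0$.

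Steps 3 and 4 show that $G_n>0$ whenever $n\ge2$ and $np\ge1/2$. In that range $\alpha_n^*(p)=\infty$, so (a) is proved. Summing over coordinates gives (b).

\medskip\noindent\textbf{Part (c).}
We may assume $np<1/2$. For $\alpha=3np/(2r)$, either Step 2 or \eqref{eq:suff} gives $G_n>0$. By (a), $\alpha_n^*(p)>3np/(2r)$. Finally, for fixed $n$ and $p\to0$,
\[
\frac{F(p)}{r(1-2np)}=1-\frac{(n-1)p(1-np)}{r(1-2np)}=1-(n-1)\big(p+(n+1)p^2\big)+O(p^3).
\]
The $(n-1)$-th root of this is $1-p-\frac{3n}{2}p^2+O(p^3)$, so $\alpha_n^*(p)=\frac{3n}2p+O(p^2)$.
\end{proof}

\subsection{Theorem \ref{thm:size}: The Size of the Gain}
\begin{proof}
Since $1-b=1/(1+2\alpha)$, we must show that $|V_n-(1-b)nv|\le b$. Both directions use the identity
\begin{equation}\label{eq:linear}
(1-b)(k+1)v=(1-2\beta)(1-b)kv+v .
\end{equation}

\noindent\textbf{Upper bound.}
Let $U_n=(1-b)nv+b=nv+b(1-nv)$. We prove $V_n\le U_n$ by induction.

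Suppose $nv\le1$, which includes $n=1$. If $G_n\ge0$, then $V_n\le nv\le U_n$. If $G_n<0$, we are in the situation of Step 1 of Appendix~\ref{app:range}, so $np<1/2$ and $S_n\le1$. Then \eqref{eq:fact} and \eqref{eq:support} give
\[
V_n-nv\le(1-2np)\mu_n\le(1-2np)a\le b(1-nv).
\]

Now let $n=k+1$ with $(k+1)v>1$, and assume $V_k\le U_k$. If $L\le2$, Lemma~\ref{lem:step}(i) gives $V_{k+1}\le1<U_{k+1}$. So let $L>2$. By \eqref{eq:step} and \eqref{eq:linear},
\[
V_{k+1}=(1-2\beta)V_k+v+\beta\,\E R,\qquad U_{k+1}=(1-2\beta)U_k+v+2\beta b,
\]
where $R=\Delta(2M+h)-hM$. As $1-2\beta>0$, it suffices to prove $\E R\le2b$. We do this by bounding $R$ by a quadratic in $M$ on the interval in \eqref{eq:support}. Put
\[
t=\frac{Lv}{2}=\frac{kv}{2\alpha},\qquad w=1+t,\qquad\text{so that}\qquad U_k=bw,\qquad pL\ge2t .
\]

\emph{Case 1: $t\le3/4$.} We claim that $R\le M^2/w+b$. This gives $\E R\le U_k/w+b=2b$.

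Since $kv>1-v\ge3/4$, we have $2\alpha=kv/t>1$. Hence $b>1/2$ and $4b\ge w$. For $M\le0$ we have $-p\le\Delta\le0$, and so
\[
R\le2p|M|+h|M|=|M|\le2|M|\sqrt{b/w}\le M^2/w+b .
\]
For $0\le M\le pL$ we have $R\le0$. On $[pL,B]$ the function $R-M^2/w$ is a convex quadratic in $M$, so only the endpoint $M=B$ remains. There $\Delta=r$ and $R=B+rh$. Using $B^2/w\ge2B-w$,
\[
R-B^2/w\le w-B+rh\le(t+p-pL)+(1-2p)\le1-p-t .
\]
This is at most $b$, because $1-b<(k+1)v/(1+2\alpha)\le t+v\le t+p$. The claim follows.

\emph{Case 2: $t>3/4$.} Put
\[
c=\frac{2}{1+2t}+\frac1{(1+2t)^2}<1 .
\]
We claim that $\Delta(2M+h)\le cM^2$. This is clear where $\Delta=0$. Let $B'=p+rL$. On each of $[pL,B]$ and $[-B',-rL]$, the function $\Delta(2M+h)-cM^2$ is a convex quadratic, so only $M=B$ and $M=-B'$ remain. Both $B/r$ and $B'/p$ are at least $1+2t$. At these two points the ratio $\Delta(2M+h)/M^2$ is, respectively,
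\[
\frac{r(2B+h)}{B^2}\le\frac{2r}{B}+\frac{r^2}{B^2}\le c,\qquad
\frac{p(2B'-h)}{B'^2}\le\frac{2p}{B'}\le c .
\]
This proves the claim. The product $cw=\frac{3+4t}{1+2t}\cdot\frac{1+t}{1+2t}$ decreases in $t$ and equals $42/25$ at $t=3/4$. Also $-h\mu_k\le hpa\le b/8$ by \eqref{eq:support}. Therefore
\[
\E R\le cV_k-h\mu_k\le\Big(\frac{42}{25}+\frac18\Big)b<2b .
\]

\noindent\textbf{Lower bound.}
Let $\Psi_k=V_k+h\mu_k-(1-b)kv$. We show by induction that $\Psi_k\ge-(h+2)pb$. First, $\Psi_1=bv\ge0$.

If $L\le2$, then $1\le k\le2\alpha$. So $b\ge1/2$ and $(1-b)(k+1)v\le v\le2pb$. Together with $h\mu_{k+1}\ge-hpb$, this gives the bound for $\Psi_{k+1}$.

If $L>2$, we combine \eqref{eq:step}, \eqref{eq:linear} and $\mu_{k+1}=\mu_k+\E\delta$ to get
\[
\Psi_{k+1}=(1-2\beta)\Psi_k+2\beta\,\E[\Delta(M+h)] .
\]
Here $\Delta(M+h)\ge0$, since $\Delta>0$ forces $M>0$, and $\Delta<0$ forces $M<-rL<-h$. As $0<1-2\beta<1$, the bound passes from $\Psi_k$ to $\Psi_{k+1}$.

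Finally, $\mu_n\le rb$ gives
\[
V_n-(1-b)nv=\Psi_n-h\mu_n\ge-(hp+2p+hr)\,b=-b. \qedhere
\]
\end{proof}

\section{General Discrete Distributions}\label{app:cat}
We keep the notation $a,\beta,L$. The quantities $S_k$, $M=M_k=S_k-kp$, $q=q_{k+1}$ and $\delta=q-p$ are now vectors, and $V_k=\E\|M_k\|^2$. A superscript $(i)$ denotes a coordinate of a random vector.

\subsection{Theorem \ref{thm:cat}: Categorical DBsample}
\begin{proof}
Let $u=p-\beta M$ be the corrected vector before clipping. Its entries sum to $1$. The normalizing constant $Z=\sum_i\clip(u^{(i)})$ is at least $1$: either some $u^{(i)}\ge1$, or $Z=\sum_i(u^{(i)})_+\ge\sum_iu^{(i)}$. Hence $q^{(i)}\le\clip(u^{(i)})$, and Lemma~\ref{lem:basic} applies to each category.

We use the following fact twice. If the entries of a vector $y$ sum to zero and are at most $1$, then
\begin{equation}\label{eq:norm}
\|y\|^2\le T+T^2,\qquad\text{where } T=\sum_i(y^{(i)})_+ .
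\end{equation}
Indeed, the positive entries contribute at most $T$, and the negative entries sum to $-T$.

Let $K=m(m+1)$ and $U_k=(1-a)k\sigma^2+aK$. We prove $V_k\le U_k$ by induction, starting from $V_1=\sigma^2\le U_1$.

\emph{Case 1: $k\le\alpha$.} By Lemma~\ref{lem:basic}(i), the entries of $M_{k+1}$ are at most $1$. At most $m-1$ of them are positive, and each is at most the corresponding count. So their positive parts sum to at most $J=\min(m-1,k+1)$. By \eqref{eq:norm} and $m\ge J+1$,
\[
\frac{V_{k+1}}{K}\le\frac{J(J+1)}{(J+1)(J+2)}\le\frac{k+1}{k+3}\le\frac{k}{k+1}\le a .
\]
Thus $V_{k+1}\le U_{k+1}$.

\emph{Case 2: $k>\alpha$.} Let $e=L(q-u)$, so that $\delta=-\beta(M-e)$ and the entries of $e$ sum to zero. If $u^{(i)}<0$ then $q^{(i)}=0$, and otherwise $q^{(i)}\le u^{(i)}$. Therefore
\[
(e^{(i)})_+=(M^{(i)}-p_iL)_+ .
\]
By Lemma~\ref{lem:basic}, this is at most $1-p_i$ and has mean at most $a(1-p_i)$. So $T=\sum_i(e^{(i)})_+$ satisfies $T\le m-1$ and $\E T\le a(m-1)$. Using \eqref{eq:norm}, Lemma~\ref{lem:basic}(ii) and $-e^{(i)}\le T$, we obtain
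\begin{equation}\label{eq:err}
\E\|e\|^2\le m\,\E T\le am(m-1),\qquad \E\langle p,M-e\rangle\le a+\E T\le am .
\end{equation}
Since $z_{k+1}$ is one-hot, $\E_k\|z_{k+1}-p\|^2=\sigma^2-2\langle p,\delta\rangle$. Hence
\begin{align*}
\E_k\|M_{k+1}\|^2&=\|M\|^2+\sigma^2-2\beta\langle M,M-e\rangle+2\beta\langle p,M-e\rangle\\
&\le(1-\beta)\|M\|^2+\sigma^2+\beta\|e\|^2+2\beta\langle p,M-e\rangle ,
\end{align*}
where we used $2\langle M,e\rangle\le\|M\|^2+\|e\|^2$. Take expectations, and apply \eqref{eq:err} and $\beta<1$:
\[
V_{k+1}\le(1-\beta)U_k+\sigma^2+\beta aK=U_{k+1}.
\]
Dividing $V_n\le U_n$ by $n^2$ gives the theorem.
\end{proof}

\subsection{Proposition \ref{prop:sharp}: Sharpness}
\begin{proof}
One construction gives all three parts. Let $\ell=d$ in the Bernoulli case and $\ell=m-1$ in the categorical case. Fix an integer $j\ge0$ and $\eta\in(0,1)$. Put $j_1=j$ and $j_i=0$ for $2\le i\le\ell$. For large $n$, set
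\[
p_i=\frac{j_i+\eta}{n}\quad(i\le\ell),\qquad \alpha=\frac{2n}{\eta}.
\]
In the categorical case, category $m$ receives the remaining mass.

Let $\gamma=(j+\eta/2)/(j+\eta)\in[1/2,1)$. For $\gamma n\le k<n$ and $i\le\ell$ we have $kp_i\ge j_i+\eta/2$. If $S_k^{(i)}\le j_i$ at such a time, then $p_i-\beta M^{(i)}\ge\beta\eta/2\ge1$, so the clipped weight of coordinate $i$ is $1$. Its count then increases with conditional probability $1$ in the Bernoulli case, and at least $1/m$ in the categorical case. The number of these times grows linearly in $n$, while $j$ and $\ell$ are fixed. So, with probability tending to $1$, we have $S_n^{(i)}\ge j_i+1$ for all $i\le\ell$.

On this event $M_n^{(i)}\ge1-\eta$ for $i\le\ell$. In the categorical case we also have $M_n^{(m)}\le-\ell(1-\eta)$. As $n\to\infty$, we conclude that
\[
\begin{array}{lll}
\text{Bernoulli:}&\liminf n^2\cE_\alpha\ge(1-\eta)^2d,& n^2\cE_0=n\sigma^2\to j+\ell\eta,\\[3pt]
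\text{categorical:}&\liminf n^2\cE_\alpha\ge(1-\eta)^2m(m-1),\quad& n^2\cE_0=n\sigma^2\to2(j+\ell\eta).
\end{array}
\]
For (a), take $j=0$ and $(1-\eta)^2>c$, and note that $n^2\cE_0/(1+2\alpha)\to0$. For (b), take $j=d-1$. For (c), take $j=\binom m2-1$, so that $2j=(m-2)(m+1)<m(m-1)$. In (b) and (c), choosing $\eta$ small and then $n$ large gives the required strict inequalities.
\end{proof}

\end{document}
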